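# ON THE EXACT PRICE OF NON-REALIZABILITY IN KERNEL RL

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider episodic reinforcement learning in which the conditional mean embedding of the transitions is smooth, but the optimal value function need not lie in the state RKHS. Existing bounds fix an RKHS ball of radius $B$, charge its approximation error $\varepsilon_B$ in every episode, and tune $B$. We show that this trade-off is polynomially suboptimal. For a Matérn-$\nu$ state-action kernel in dimension $m\le 2\nu$, arbitrary bounded state kernels, a fixed horizon and $\varepsilon_B=O(B^{-p})$, we determine the minimax regret exponent. Above an explicit threshold on $p$, non-realizability leaves the exponent unchanged. Below it, the exponent contains a term that is absent at horizon two and present from horizon three on. The upper bound holds in every dimension. It uses projections onto RKHS balls as control variates for the value function.

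## 1 Introduction

A smooth conditional mean embedding (CME) makes $[P_hV]$ smooth for every $V$ in a state RKHS $\mathcal H_\ell$. Chowdhury & Oliveira (2023) exploit this by assuming that all optimistic proxies lie in one ball of $\mathcal H_\ell$. The paper *On Kernel RL Without Optimistic Closure* (Anonymous) instead projects the proxies onto a ball of radius $B$. For its algorithm, KOVI-Proj, it states a regret bound which at fixed horizon reads

$$\tilde O\big(B\gamma_T\sqrt T\big)+HT\varepsilon_B,\qquad \varepsilon_B:=\max_h\inf_{\|v\|_{\mathcal H_\ell}\le B}\|V_h^*-v\|_\infty ,$$

where $\gamma_T$ is the information gain. It then suggests growing $B$ to balance the two terms. Since a maximum over actions creates kinks, $\varepsilon_B>0$ is the usual situation. We ask: **if $\varepsilon_B$ decays like $B^{-p}$, what does the failure of realizability really cost?**

Let $\Pi V$ be a projection of $V$ onto a ball, and write

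$$[P_hV]=[P_h\Pi V]+[P_h(V-\Pi V)].$$

The first term is smooth, so it needs samples at few locations. The second is rough, but its observations $(V-\Pi V)(s')$ are small, so it needs few samples at each location. The residual can therefore be estimated cheaply and need not be paid for as bias. The obstacle is that $\Pi V^*$ depends on the values of $V^*$ at states the learner may never have visited. We find the exact cost of this obstacle.

Our contributions are the following, with $\kappa:=p/(1+p)$.

(1) **The minimax exponent.** For fixed $H\ge3$ and $\nu\ge m/2$, the minimax regret is $T^{1-1/\xi+o(1)}$, where

$$\xi=\max\Big\{2+\frac m\nu,\ \ \frac{m}{\kappa\nu}+\frac{2m}{2m+\kappa(2\nu+m)}\Big\}.$$

This range contains every Matérn kernel for which the KOVI-Proj bound is sublinear. Our upper bound holds for all $\nu>0$.

(2) **Non-realizability is often free.** If $p\ge m/\nu$, or more generally whenever the first entry dominates, the regret is $T^{(\nu+m)/(2\nu+m)+o(1)}$. This exponent cannot be improved even under realizability. Misspecified kernel bandits have no such regime.

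(3) **The cost of an unknown projection.** For $H=2$ the continuation value is known, and the exponent is given by the same formula without its last fraction. A lower bound based on planted parities shows that this fraction is unavoidable once $H\ge3$.

(4) **ProjCV.** Our algorithm uses projections at several radii as control variates. It needs no closure property and no geometry on the state space.

These results are statistical. ProjCV is not computationally efficient, and the initial states are fixed in advance.

## 2 Problem setup and assumptions

The MDP $(\mathcal S,\mathcal A,H,P,r)$ has horizon $H\ge2$, known rewards $r_h:\mathcal Z\to[0,1]$ on $\mathcal Z=\mathcal S\times\mathcal A$, and unknown transitions $P_h$. We take $\mathcal S$ and $\mathcal A$ finite to avoid measurability questions; no bound depends on their sizes. The initial states $s_{1,t}$ form an arbitrary sequence fixed in advance, and

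$$R(T):=\sum_{t=1}^T\big(V_1^*(s_{1,t})-V_1^{\pi_t}(s_{1,t})\big).$$

**Kernels.** The state kernel $\ell$ is any known kernel with $\ell(s,s)\le1$. The state-action kernel is $k(z,z')=k_\nu(x(z),x(z'))$, where $k_\nu$ is a fixed Matérn-$\nu$ kernel and $x:\mathcal Z\to[0,1]^m$ is a known map.

**Assumption 2.1** (Restricted Bellman embedding, RBE). *For each $h$ there is $\mu_h\in\mathcal H_k\otimes\mathcal H_\ell$ of norm at most $U$ with $[P_hv](z)=\langle\mu_h(z),v\rangle_{\mathcal H_\ell}$ for all $v\in\mathcal H_\ell$.*

**Assumption 2.2** (Approximation rate). *$\varepsilon_B\le LB^{-p}$ for all $B>0$.*

The upper bound uses Assumption 2.1 only through its consequence

$$[P_hv]=f\circ x\quad\text{for some } f \text{ with }\ \|f\|_{k_\nu}\le U\|v\|_{\mathcal H_\ell}.\tag{1}$$

The positive numbers $p,U,L$ are known. Constants $C,c>0$ depend only on $H,k_\nu,m,p,U,L$ and the depth parameter $J$ of Section 4. Define

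$$E:=\begin{cases}0,&H=2,\\[2pt] \dfrac{2m}{\kappa(2\nu+m)},&H\ge3,\end{cases}\qquad \xi(e):=\max\Big\{2+\frac m\nu,\ \frac m{\kappa\nu}+\frac e{1+e}\Big\},\qquad \xi:=\xi(E).$$

**Facts about the Matérn space.** The RKHS of $k_\nu$ is the Sobolev space $H^{\nu+m/2}([0,1]^m)$, with an equivalent norm. We use three standard facts (see Edmunds & Triebel, 1996, for the embedding and the entropy bound).

- **(F1)** On any subcube of side $w$, a function $f$ is within $C\|f\|_{k_\nu}w^\nu$ in sup norm of a polynomial of degree at most $\lfloor\nu\rfloor$. This follows from the embedding into $B^\nu_{\infty,\infty}$ and Whitney's inequality.
- **(F2)** The unit ball has sup-norm metric entropy at most $C\alpha^{-2m/(2\nu+m)}$ at scale $\alpha$.
- **(F3)** For every $N$, any fixed subcube carries $N$ bumps $\varphi_i$ with values in $[0,1]$, disjoint supports, value $1$ at their centres, and $\|\sum_{i\in I}\varphi_i\|_{k_\nu}\le C|I|^{1/2}N^{\nu/m}$ for all $I\subset[N]$. To see this, rescale one smooth bump and interpolate between integer Sobolev orders.

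## 3 A uniform confidence bound for all candidate value functions

**Candidates and projections.** Let $\mathcal K_h$ be the set of step-$h$ optimal value functions of all transition models that satisfy both assumptions for the given $x,\ell,r$. This set is known to the learner and contains $V_h^*$.

Put $B(u):=(2L/u)^{1/p}$. For each $V\in\mathcal K_h$ and $u>0$, Assumption 2.2 lets us fix a function $\Pi_uV$ with

$$\|\Pi_uV\|_{\mathcal H_\ell}\le B(u),\qquad\|V-\Pi_uV\|_\infty\le u.$$

For $u=H$ we take $\Pi_HV=0$.

**Lemma 3.1** (Nets of candidates). *For $2\le h\le H$ and $\alpha\in(0,1]$, every nonempty $\mathcal V\subset\mathcal K_h$ has a sup-norm $\alpha$-net $\mathcal N\subset\mathcal V$ with $\log|\mathcal N|\le C\alpha^{-E}$.*

*Proof.* The set $\mathcal K_H$ is a singleton, which settles $h=H$ and hence the case $H=2$. For $h<H$, a candidate has the form $\max_a(r_h+P'V')$, where $P'$ satisfies (1) and $V'\in\mathcal K_{h+1}$. The function $P'V'$ is within $\alpha/4$ of $P'\Pi_{\alpha/4}V'=f\circ x$, where $\|f\|_{k_\nu}\le UB(\alpha/4)$. By (F2), these $f$ have an $\alpha/4$-cover of log-size at most

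$$C\big(B(\alpha/4)/\alpha\big)^{2m/(2\nu+m)}\le C\alpha^{-E}.$$

Maximizing over actions does not increase sup-norm distances, so the same number of balls of radius $\alpha/2$ cover $\mathcal K_h$. Choose a point of $\mathcal V$ in each ball that meets it. ∎

**Blocks.** Fix a step $h<H$ and a dyadic accuracy $\delta\in(0,1]$. A *block* $b$ is a list of step-$h$ transitions $(z_i,s_i')_{i\le n}$. Write

$$P_bf:=\frac1n\sum_i[P_hf](z_i),\qquad \widehat P_bf:=\frac1n\sum_if(s_i').$$

Both are zero for an empty block. For $u\in[\delta,H]$ set

$$\alpha(u):=\min\Big\{1,\Big(\frac{u^2}\delta\Big)^{\frac1{1+E}}\Big\},\qquad n(u):=\frac1\delta\max\Big\{\frac{u^2}\delta,\Big(\frac{u^2}\delta\Big)^{\frac1{1+E}}\Big\}.$$

Then $n(u)$ is increasing and at least $1$, and

$$n(u)\,\delta^2/u^2=\alpha(u)^{-E},\qquad n(u)\,\delta\ge\alpha(u).\tag{2}$$

**The test.** Its inputs are:

- a nonempty set $\mathcal V\subset\mathcal K_{h+1}$ and a function $G$ with $|V-V'|\le G$ for all $V,V'\in\mathcal V$;
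- a scale $u$ and a block $b$;
- reference blocks $b_1,\dots,b_D$, with real labels $y_i$ and weights $|c_i|\le2$;
- tolerances $A$ and $C_0$.

Let $\mathcal N\subset\mathcal V$ be an $\alpha(u)$-net from Lemma 3.1, chosen by a fixed rule. Put $g:=\min\{G,\alpha(u)\}$ and $A':=2DA+C_0+2D+1$. For $f\in\mathcal N$ compute

$$\widehat y(f):=\sum_ic_iy_i+\Big(\widehat P_b-\sum_ic_i\widehat P_{b_i}\Big)(f-\Pi_uf).$$

The block *passes* if

$$\widehat P_bg\le3\delta\qquad\text{and}\qquad\max_{\mathcal N}\widehat y-\min_{\mathcal N}\widehat y\le(2A'+1)\delta.$$

Its label $y$ is then the point of $\delta\mathbb Z\cap[0,H]$ nearest to $\min_{\mathcal N}\widehat y$. Otherwise the block is *rejected*.

Call a block $b'$ *accurate* in this test if

$$\max_{f\in\mathcal N}\big|(\widehat P_{b'}-P_{b'})(f-\Pi_uf)\big|\le\delta,\qquad P_{b'}g\le2\widehat P_{b'}g+\delta,\qquad\widehat P_{b'}g\le2P_{b'}g+\delta.\tag{3}$$

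**Proposition 3.2** (Uniform confidence from control variates). *Suppose that $b,b_1,\dots,b_D$ are accurate and that*

*(a) $|P_{b_i}V-y_i|\le A\delta$ for all $i$ and all $V\in\mathcal V$;*

*(b) $|(P_b-\sum_ic_iP_{b_i})\Pi_uf|\le C_0\delta$ for all $f\in\mathcal N$.*

*If $b$ passes, then $|P_bV-y|\le(3A'+9)\delta$ for every $V\in\mathcal V$. If $b$ is rejected, then $P_bG>\delta$.*

*Proof.* With $\Delta:=P_b-\sum_ic_iP_{b_i}$ we have

$$P_bf=\sum_ic_iP_{b_i}f+\Delta\Pi_uf+\Delta(f-\Pi_uf).$$

Applying (a), (b) and (3) to the three terms gives $|\widehat y(f)-P_bf|\le A'\delta$ on $\mathcal N$.

Suppose $b$ passes. For $V\in\mathcal V$, let $f$ be its nearest net point. Then $|V-f|\le g$, so $|P_bV-P_bf|\le P_bg\le7\delta$. Hence $|P_bV-\min_{\mathcal N}\widehat y|\le(3A'+8)\delta$. Since $P_bV\in[0,H]$, rounding adds at most $\delta$.

If $P_bG\le\delta$, then $\widehat P_bg\le3\delta$ and the numbers $P_bf$ differ by at most $\delta$. Both conditions for passing then hold. ∎

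## 4 Algorithm: ProjCV (Projections as Control Variates)

Fix an integer $J\ge1$. Put $\zeta:=m/(p\nu J)$ and $\Lambda:=C_1T^\zeta\log^2T$. The constants $C_0$ and $C_1$ come from Lemmas 5.3 and 5.4. Define

$$A_0:=0,\qquad A_j':=2DA_j+C_0+2D+1,\qquad A_{j+1}:=3A_j'+9,$$

where $D$ is the number of monomials of degree at most $\lfloor\nu\rfloor$ in $m$ variables. Let $\mathcal E$ be the set of powers of two in $[T^{-1/\xi},1]$.

**Trees.** We keep one tree for each $(h,\delta)\in[H-1]\times\mathcal E$. Its scales are $u_0:=H$ and $u_j:=\delta^{j/J}$ for $1\le j\le J$. Level $j\in[J]$ partitions $[0,1]^m$ into dyadic cubes, called cells. Their side $w_j$ is the largest power of two not exceeding $(\delta u_j^{1/p})^{1/\nu}$. Blocks at level $j$ have size $n_j:=\lceil\Lambda\,n(u_{j-1})\rceil$.

When $x(z)$ lies in a cell, let $\chi(z)\in[-1,1]^D$ list the monomials of $x(z)$ in coordinates that map the cell to the unit cube. Each cell holds:

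- $D$ *slots* $(\chi_i,b_i,y_i)$, initially $(\delta^{1/\kappa}\mathbf e_i,\emptyset,0)$;
- $2D$ *buckets* indexed by $(i,\pm)$, initially empty.

The vectors $\chi_i$ always form a basis. Write $\chi(z)=\sum_ic_i(z)\chi_i$. The pair $z$ is *spanned* in the cell if $\max_i|c_i(z)|\le2$. It is *known* to the tree if it is spanned in its cell at every level. Its prediction is then $\widehat y(z):=\sum_ic_i(z)y_i$, computed at level $J$.

**Envelopes.** Initially $\underline Q_h=0$ and $\overline Q_h=H$ for $h<H$, and $\underline Q_H=\overline Q_H=r_H$. Let $\underline V_h$ and $\overline V_h$ be their maxima over actions, and put

$$G_h:=(\overline V_h-\underline V_h)_+,\qquad\mathcal V_h:=\{V\in\mathcal K_h:\underline V_h\le V\le\overline V_h\}.$$

Each episode has four steps.

1. **Tighten.** For every tree $(h,\delta)$ and every $z$ known to it, set
$$\overline Q_h(z)\leftarrow\min\{\overline Q_h(z),\ r_h(z)+\widehat y(z)+A_J'\delta\},\qquad \underline Q_h(z)\leftarrow\max\{\underline Q_h(z),\ r_h(z)+\widehat y(z)-A_J'\delta\}.$$
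2. **Act.** Draw one tree $(h,\delta)$ uniformly at random. Play the whole episode greedily with respect to $\overline Q$. Keep the step-$h$ transition $(z,s')$ and forget the rest.
3. **Store.** If $z$ is known to this tree, discard the transition. Otherwise let $j$ be the first level at which $z$ is not spanned. In that cell, put the transition in a bucket $(i,\pm)$ with $\pm c_i(z)>2$.
4. **Test.** If this bucket now holds $n_j$ transitions, remove them as a block $b$. Test $b$ with $\mathcal V_{h+1}$, $G_{h+1}$, $u=u_{j-1}$ and $A=A_{j-1}$, rejecting it if $\mathcal V_{h+1}$ is empty.
   - For $j=1$ the references are empty and their weights are zero.
   - For $j>1$ the references are the slots of the parent cell. The weights are the parent's coefficients, averaged over $b$.
   - If $b$ passes with label $y$, replace slot $i$ of its cell by $(\bar\chi,b,y)$, where $\bar\chi$ is the mean of $\chi$ over $b$. Then empty all buckets of that cell and of its children.

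All ties are broken by fixed rules that do not involve next states.

**Remarks.**

(i) Buckets are emptied whenever a relevant basis changes. So every point of a tested block is spanned by the parent's current slots, and the weights satisfy $|c_i|\le2$.

(ii) For the same reason, the $i$-th coefficient of $\bar\chi$ exceeds $2$ in absolute value. A replacement therefore more than doubles $|\det(\chi_1,\dots,\chi_D)|$. This determinant starts at $\delta^{D/\kappa}$ and never exceeds $D^{D/2}$. Hence at most $K:=C\log T$ blocks pass in any cell.

(iii) A cell has at most $2^m\delta^{-\zeta}\le2^mT^\zeta$ children.

(iv) Stored next states affect the learner only through the outputs of tests.

## 5 Regret analysis

**Theorem 5.1** (Upper bound). *Let Assumptions 2.1 and 2.2 hold, with any $\nu>0$. For $\eta>0$, run ProjCV with $J=\lceil3m/(p\nu\eta)\rceil$. Then, for all $T\ge2$,*

$$\mathbb E R(T)\le C\,T^{1-1/\xi+\eta}.$$

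**Theorem 5.2** (Lower bound). *Fix $H,k_\nu,m,p,U,L$, and put $E':=\min\{E,1/\kappa\}$. For every large $T$ there are $\mathcal S,\mathcal A,x,\ell,r$ and an initial state with the following property. Every learner has*

$$\mathbb E R(T)\ge c\,T^{1-1/\xi(E')}$$

*on some transition model satisfying both assumptions.*

The two exponents agree if $\nu\ge m/2$, if $H=2$, or if $\xi=2+m/\nu$. Theorem 5.2 is proved in Appendix C. The upper bound needs two lemmas.

**Lemma 5.3** (Interpolation within a cell). *Let $b$ be a nonempty block whose points are spanned in a level-$j$ cell, and let $c_i$ be their averaged coefficients. There is a constant $C_0$ such that, whenever $\|v\|_{\mathcal H_\ell}\le B(u_j)$,*

$$\Big|\Big(P_b-\sum_ic_iP_{b_i}\Big)v\Big|\le C_0\delta.$$

*Proof.* By (1) and (F1), there is $\vartheta\in\mathbb R^D$ such that

$$|[P_hv](z)-\langle\vartheta,\chi(z)\rangle|\le CB(u_j)w_j^\nu\le C\delta$$

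on the cell. This polynomial is bounded by $CB(u_j)$ on the whole cell, so $\|\vartheta\|_\infty\le CB(u_j)\le C\delta^{-1/p}$.

It follows that $|P_{b_i}v-\langle\vartheta,\chi_i\rangle|\le C\delta$ for every slot. For a filled slot this holds by averaging. For an empty slot it holds because $\delta^{1/\kappa}\delta^{-1/p}=\delta$. Averaging over $b$ also gives $|P_bv-\sum_ic_i\langle\vartheta,\chi_i\rangle|\le C\delta$. Combine these bounds using $|c_i|\le2$. ∎

**Lemma 5.4** (Accuracy under reuse; proof in Appendix B). *If $C_1$ is large enough, there is an event $\mathcal G$ of probability at least $1-1/T$ on which every block is accurate in every test that uses it.*

*Proof of Theorem 5.1.*

**Step 1: Valid envelopes.** We show by induction over episodes that, on $\mathcal G$:

- $\underline Q_h\le Q_h^*\le\overline Q_h$ for all $h$;
- every level-$j$ slot of tree $(h,\delta)$ satisfies $|P_{b_i}V-y_i|\le A_j\delta$ for all $V\in\mathcal V_{h+1}$.

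Both claims hold initially. The sets $\mathcal V_{h+1}$ only shrink, so existing slots keep the second property.

In a test, hypothesis (a) of Proposition 3.2 is the induction hypothesis, and (b) follows from Lemma 5.3 in the parent cell. At level $1$ both are trivial, since $\Pi_Hf=0$. So new slots also have the second property.

The first property gives $V_{h+1}^*\in\mathcal V_{h+1}$. If $z$ is known, apply Lemma 5.3 at level $J$ to the single point $z$ and $v=\Pi_\delta V_{h+1}^*$. Since $\|V_{h+1}^*-v\|_\infty\le\delta$,

$$|[P_hV_{h+1}^*](z)-\widehat y(z)|\le(2DA_J+C_0+2D+1)\delta=A_J'\delta .$$

Tightening therefore preserves the first property.

**Step 2: From regret to widths.** A subscript $t$ denotes the envelopes used in episode $t$. Put

$$W_{h,t}:=(\overline Q_{h,t}-\underline Q_{h,t})_+(z_{h,t})\le H,\qquad S_h:=\mathbb E\sum_tW_{h,t}.$$

Greedy play gives $G_{h,t}(s_{h,t})\le W_{h,t}$. On $\mathcal G$ it also gives $V_h^*(s_{h,t})-Q_h^*(z_{h,t})\le W_{h,t}$. By the performance-difference identity,

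$$\mathbb ER(T)\le\sum_hS_h+H^2,\qquad S_H=0.$$

For $h<H$, let $X_{h,\delta,t}$ indicate that $z_{h,t}$ is not known to tree $(h,\delta)$ at the start of episode $t$. A known pair has width at most $2A_J'\delta$. Considering the smallest $\delta$ at which $z_{h,t}$ is known, if there is one, gives

$$W_{h,t}\le CT^{-1/\xi}+C\sum_{\delta\in\mathcal E}\delta X_{h,\delta,t}.\tag{4}$$

**Step 3: Counting stored transitions.** Fix a tree. The buckets of a cell are emptied at most $2K$ times. So the number of stored transitions that do not end in a rejected block is at most

$$M:=\sum_{j=1}^Jw_j^{-m}(2K+1)\,2D\,n_j\ \le\ CT^{2\zeta}\log^3T\,\max_{u\in[\delta,H]}(\delta u^{1/p})^{-m/\nu}n(u).$$

Here we used $u_{j-1}/u_j\le HT^{1/J}$. The function being maximized is a maximum of two powers of $u$, so it is largest at an endpoint. At $u=H$ it is at most $C\delta^{-2-m/\nu}$. At $u=\delta$ it equals $\delta^{-m/(\kappa\nu)-E/(1+E)}$. Since $\delta\ge T^{-1/\xi}$,

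$$\delta M\le CT^{1-1/\xi+2\zeta}\log^3T.\tag{5}$$

On $\mathcal G$, a rejected block satisfies $P_bG_{h+1}>\delta$ when it is tested. The function $G_{h+1,t}$ is nonincreasing in $t$, and rejected blocks are disjoint. Let $\mathcal T$ be the set of episodes in which this tree is drawn. Then, on $\mathcal G$,

$$\delta\sum_{t\in\mathcal T}X_{h,\delta,t}\le\delta M+\sum_{t\in\mathcal T}[P_hG_{h+1,t}](z_{h,t}).$$

Off $\mathcal G$, the left side is at most $T$. The draw of the tree is independent of the past and of the current trajectory. Taking expectations and multiplying by the number of trees gives

$$\delta\,\mathbb E\sum_{t=1}^TX_{h,\delta,t}\le H|\mathcal E|(\delta M+1)+\mathbb E\sum_{t=1}^TG_{h+1,t}(s_{h+1,t})\le H|\mathcal E|(\delta M+1)+S_{h+1}.\tag{6}$$

**Step 4: Backward recursion.** Since $|\mathcal E|\le C\log T$, inequalities (4)–(6) yield

$$S_h\le CT^{1-1/\xi+2\zeta}\log^5T+C(\log T)\,S_{h+1}.$$

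Hence $\mathbb ER(T)\le CT^{1-1/\xi+2\zeta}(\log T)^{H+3}$. Our choice of $J$ gives $2\zeta\le2\eta/3$, which proves the theorem. ∎

## 6 Discussion and comparisons

**Versus a single radius.** Suppose the estimation term of KOVI-Proj were improved to $B\sqrt{T\gamma_T}$, with $\gamma_T=\tilde O(T^{m/(2\nu+m)})$. Balancing it against $TB^{-p}$ would still give $(2+m/\nu)/\kappa$ in place of $\xi$. This is strictly larger for every $p$.

**Versus misspecified kernel bandits.** A term $T\varepsilon$ is unavoidable in misspecified kernel bandits (Bogunovic & Krause, 2021), and Maran & Szepesvári (2026) attain $\tilde O(\sqrt{T\gamma_T}+T\varepsilon)$. When a bandit's mean reward is approximable at rate $B^{-p}$, no learner can do better than $2+m/(\kappa\nu)$ in place of $\xi$ (Remark C.2). This is also strictly larger for every $p$. The gain in Theorem 5.1 comes from observing the next state itself.

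For example, take a scalar state, a scalar action, $\nu=5/2$ and a Matérn-$3/2$ state kernel. If the $V_h^*$ are Lipschitz, mollification gives $p=1$.

| Bound | Exponent of $T$ |
|---|---|
| KOVI-Proj as stated, with the best $B$ | $25/28\approx0.89$ |
| The same, with $\sqrt{T\gamma_T}$ replacing $\gamma_T\sqrt T$ | $23/28\approx0.82$ |
| Lower bound for a bandit with the same approximation rate | $13/18\approx0.72$ |
| **Theorem 5.1** | $\mathbf{9/14\approx0.64}$ |

**Horizon two versus horizon three.** For $m=2$, $\nu=1$ and $p=1$, the minimax regret is $T^{3/4+o(1)}$ at $H=2$ and $T^{11/14+o(1)}$ at every fixed $H\ge3$.

**Limitations and open cases.**

- For $H\ge3$ and $\nu<m/2$, the two theorems leave a gap when the second entry of $\xi$ is the larger.
- Optimality is in the worst case over $x$ and $\ell$, and particular kernels may be easier.
- The upper bound grows exponentially in $H$.
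- Lemma 5.4 requires that initial states do not react to observed transitions.

## References

Anonymous. On kernel RL without optimistic closure. Manuscript under double-blind review.

B. Awerbuch and R. Kleinberg. Online linear optimization and adaptive routing. *JCSS*, 2008.

A. Blum and M. Hardt. The Ladder: a reliable leaderboard for machine learning competitions. *ICML*, 2015.

I. Bogunovic and A. Krause. Misspecified Gaussian process bandit optimization. *NeurIPS*, 2021.

S. R. Chowdhury and R. Oliveira. Value function approximations via kernel embeddings for no-regret reinforcement learning. *Proceedings of ACML*, 2023.

C. Dwork, V. Feldman, M. Hardt, T. Pitassi, O. Reingold and A. Roth. Generalization in adaptive data analysis and holdout reuse. *NeurIPS*, 2015.

D. Edmunds and H. Triebel. *Function Spaces, Entropy Numbers, Differential Operators*. Cambridge, 1996.

O. Goldreich and D. Ron. Property testing in bounded degree graphs. *Algorithmica*, 2002.

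S. Heinrich and E. Sindambiwe. Monte Carlo complexity of parametric integration. *Journal of Complexity*, 1999.

H. Hu and D. Simchi-Levi. Minimax regret for Sobolev kernel-based reinforcement learning. arXiv:2610.34045, 2026.

J. Jin, Y. Lu, J. Blanchet and L. Ying. Minimax optimal kernel operator learning via multilevel training. arXiv:2209.14430, 2022.

L. Li, M. Littman and T. Walsh. Knows what it knows: a framework for self-aware learning. *ICML*, 2008.

D. Maran, A. M. Metelli, M. Papini and M. Restelli. Local linearity: the key for no-regret reinforcement learning in continuous MDPs. *NeurIPS*, 2024.

D. Maran and C. Szepesvári. Sharper guarantees for misspecified kernelized bandit optimization. arXiv:2605.05967, 2026.

Z. Zhang, Y. Zhou and X. Ji. Almost optimal model-free reinforcement learning via reference-advantage decomposition. *NeurIPS*, 2020.

## A Remarks on other works

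**Kernel RL.** Assumption 2.1, the quantity $\varepsilon_B$ and the use of projections come from the KOVI-Proj paper. We use none of its theorems. Its regret proof replaces the infimum in $\varepsilon_B$ by a supremum, as its appended replies acknowledge, so we compare with its bound as stated. Chowdhury & Oliveira (2023) also pay linearly for a uniform approximation error.

Hu & Simchi-Levi (2026) determine the minimax regret when transition densities have bounded Sobolev norm. In their model $[P_hV]$ is smooth for every bounded $V$, so our question does not arise. They also show that state coordinates can be cheaper than action coordinates. In our lower bounds, the actions range over all $m$ coordinates.

**Multilevel estimation.** Pairing coarse grids with many samples and fine grids with few is multilevel Monte Carlo for parametric integration (Heinrich & Sindambiwe, 1999). Jin et al. (2022) use multilevel regression to learn CMEs from i.i.d. data and obtain a rate with two regimes. Our exponent for $H=2$ is of that kind. The additional term for $H\ge3$ arises because the integrand must itself be learned by exploration. Reference value functions appear as control variates in tabular RL (Zhang et al., 2020).

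**Other borrowed tools.** Local polynomial models follow Maran et al. (2024), and the division into known and unknown pairs follows Li et al. (2008). The slots are barycentric spanners (Awerbuch & Kleinberg, 2008). Lemma 5.4 uses the description-length argument of Dwork et al. (2015) and Blum & Hardt (2015). The invisibility of a planted bipartition on a forest is an idea from property testing (Goldreich & Ron, 2002).

## B Proof of Lemma 5.4

Number the bucket fillings in the order of their first transition. There are at most $T$ of them. Fix one number, and call the corresponding filling $b$.

**Step 1: Isolating the randomness of $b$.** Whether a transition enters $b$ is decided without its next state. We may therefore generate the $i$-th next state of $b$ from its own independent seed $\omega_i$. Condition on all other randomness.

An episode that feeds $b$ is otherwise forgotten, and the initial states are fixed. By Remark (iv), the seeds $\omega_i$ thus influence policies, envelopes and other blocks only through the outputs of tests that use $b$. No such test occurs before $b$ is full.

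So the conditioning determines whether $b$ fills, its tree, its level $j$ and its points $z_i$. If it fills, its next states are independent with laws $P_h(\cdot\mid z_i)$. Moreover, the scale $u$, net $\mathcal N$ and function $g$ in any test using $b$ are determined by the outputs of the earlier tests using $b$.

**Step 2: Few histories are possible.** The block $b$ is used in its own test and in tests at children of its cell. There are at most $T$ such tests. By Remarks (ii) and (iii), at most $q:=1+2^mT^\zeta K$ of them pass.

A history of outputs is specified by its length and by the positions and labels of its passes. Each label takes at most $1+HT$ values. So at most $(3HT)^{3q}$ histories are possible.

**Step 3: One history.** Each history fixes $u$, $\mathcal N$ and $g$. Here $u\in\{u_{j-1},u_j\}$, so $n_j\ge\Lambda n(u)$. Write $\alpha=\alpha(u)$. By Hoeffding's inequality, (2) and Lemma 3.1, the first inequality of (3) fails with probability at most

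$$2|\mathcal N|e^{-n_j\delta^2/(2u^2)}\le2e^{(C-\Lambda/2)\alpha^{-E}}\le2e^{-\Lambda/4},$$

provided $C_1$ is large.

Let $Y$ be a sum of independent $[0,1]$-valued variables. Then $\mathbb Ee^{Y}\le e^{2\mathbb EY}$ and $\mathbb Ee^{-Y}\le e^{-\mathbb EY/2}$. So each of the events $Y>2\mathbb EY+a$ and $\mathbb EY>2Y+a$ has probability at most $e^{-a/2}$. Take $Y=\sum_ig(s_i')/\alpha$ and $a=n_j\delta/\alpha$, which is at least $\Lambda$ by (2). Each remaining inequality of (3) then fails with probability at most $e^{-\Lambda/2}$.

**Step 4: Union bound.** The total failure probability is at most $4T(3HT)^{3q}e^{-\Lambda/4}$. Since $q\le CT^\zeta\log T$, this is at most $1/T$ for large $C_1$. ∎

## C Proof of Theorem 5.2

### C.1 Preliminaries

**Lemma C.1** (One hidden action). *Let every episode start at a state $s_0$ with $N$ actions. Draw $I$ uniformly from $[N]$, and draw a parameter $\tau$ independently. Suppose that:*

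- *at step 1, action $I$ has next-state law $P^\tau$, while every other action has law $P^0$ and is $\Delta$-suboptimal;*
- *from any state in the support of $P^0$, the rest of the episode does not depend on $(I,\tau)$;*
- *$\mathbb E_\tau(P^\tau)^{\otimes t}$ is within total variation $1/4$ of $(P^0)^{\otimes t}$.*

*If $2t\le T\le Nt/4$, every learner has expected regret at least $\Delta T/4$ on average over $(I,\tau)$.*

*Proof.* Consider the null run in which all actions have law $P^0$. It is independent of $I$. By Markov's inequality, it plays $I$ more than $t$ times with probability at most $1/4$.

Couple the first $t$ next states of action $I$ in the real and null runs so that they agree with probability at least $3/4$. Share all other randomness. With probability at least $1/2$, the runs coincide and play other actions at least $T-t\ge T/2$ times. ∎

Each construction below has a scale $\delta$, with $\Delta\ge\delta/8$, $N\to\infty$ as $\delta\to0$, and $Nt\asymp\delta^{-\beta}$ for some $\beta$. Choosing the scale so that $4T\le Nt\le CT$ gives regret at least $cT^{1-1/\beta}$.

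**Kernels from features.** We take $\ell(s,s')=\sum_\psi\psi(s)\psi(s')$ for a finite list of features $\psi$. A linear combination of features has norm at most the Euclidean norm of its coefficients. The distance between two mean embeddings is the Euclidean distance between their vectors of feature means.

**Checking Assumption 2.2.** Call $V$ a *piece of size $a$* if $\|V\|_\infty\le a$ and $\|V\|_{\mathcal H_\ell}\le a^{-1/p}$. A piece has approximation error at most $B^{-p}$ at every radius $B$: approximate it by itself if $B\ge a^{-1/p}$, and by zero otherwise. A sum of at most three pieces has error at most $3(B/3)^{-p}$.

**Constants.** It suffices to verify $\ell(s,s)\le1$ and both assumptions up to constants independent of $\delta$. Multiplying $\ell$ by $c^2$ multiplies $U$ by $c$ and $L$ by $c^{-p}$. Multiplying the rewards by $c'$ then multiplies $L$ by $(c')^{1+p}$ and the regret by $c'$.

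Throughout, $\mathcal A=[N]$. We take bumps $\varphi_1,\dots,\varphi_N$ from (F3) in one half of the cube, and let $x(s_0,a)$ be the centre of $\varphi_a$. Unless specified otherwise, rewards are zero, transitions lead to a state $o_0$, and $x(z)$ is a point outside all bumps.

### C.2 Two steps

Use states $s_0,o_0,o_1$, reward $r_2(o_1,\cdot)=\alpha$, and features $1$, $\mathbf 1_{s_0}$ and $\alpha^{1/\kappa}\mathbf 1_{o_1}$. Let

$$P_1(o_1\mid z)=q_0+q_1\varphi_I(x(z)).$$

Then $\Delta=\alpha q_1$ and $\|\mu_1\|\le C+Cq_1\alpha^{1/\kappa}N^{\nu/m}$. The function $V_2^*$ is a piece of size $\alpha$, and $V_1^*$ is a sum of two pieces of size $1$. Both of the following choices keep $\|\mu_1\|\le C$.

- Take $\alpha=1$, $q_0=1/2$, $q_1=\delta$ and $N=\lfloor\delta^{-m/\nu}\rfloor$. Pinsker's inequality allows $t=\lfloor1/(32\delta^2)\rfloor$, so $\beta=2+m/\nu$. This is the usual bandit construction, and it is realizable with bounded norm.
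- Take $\alpha=\delta$, $q_0=0$, $q_1=1/4$, $N=\lfloor\delta^{-m/(\kappa\nu)}\rfloor$ and $t=1$. Then $\beta=m/(\kappa\nu)$.

This proves the theorem for $H=2$, and gives the first entry of $\xi(E')$ for every $H$.

**Remark C.2** (Scalar feedback). Consider a Bernoulli bandit with mean $1/2+\delta\varphi_I$ and $N=\lfloor\delta^{-m/(\kappa\nu)}\rfloor$. Since $\|\delta\varphi_I\|_{k_\nu}\le C\delta^{-1/p}$, its mean is approximable by Matérn balls at rate $O(B^{-p})$. The coupling of Lemma C.1 with $t\asymp\delta^{-2}$ gives $\beta=2+m/(\kappa\nu)$, as claimed in Section 6.

### C.3 Three steps

Let $H\ge3$. The good action will owe its whole advantage to rare visits to states that no other action reaches. Its common outcomes cancel these visits in the embedding, while resembling noise.

For a large integer $n$, set

$$\alpha:=n^{-1/E'},\qquad\theta:=1/n,\qquad\delta:=\alpha\theta,\qquad N:=\lfloor\delta^{-m/(\kappa\nu)}\rfloor.$$

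Then $n=\delta^{-E'/(1+E')}$, and the definition of $E'$ gives

$$n\le\alpha^{-E},\qquad n\le\alpha^{-1/\kappa}.\tag{7}$$

Let $\tau$ be uniform on $\{\pm1\}^n$. For an edge $e=\{i<j\}$ of the complete graph on $[n]$, put $\tau_e:=\tau_i\tau_j$.

**States and rewards.** Besides $s_0,o_0,o_1$, there are *plain* states $(e,y)$ and *probes* $(e,\sigma,\sigma')$, where $y,\sigma,\sigma'\in\{\pm1\}$.

Take $2n$ further bumps $\varphi'_{i,\sigma}$ in the other half of the cube. At a probe over $e=\{i<j\}$, the map $x$ sends action $1$ to the centre of $\varphi'_{i,\sigma}$. It sends all other actions to the centre of $\varphi'_{j,\sigma'}$.

Let $r_2=3\alpha/4$ at every state that is not a probe, and let $r_3=\alpha$ at $o_1$.

**Transitions.** Let $P^0$ be uniform on the plain states. To draw from $P^\tau$, first pick a uniform edge $e$. With probability $1/(1+\theta)$, output $(e,\tau_e)$. Otherwise output $(e,\sigma,-\sigma\tau_e)$ with $\sigma$ uniform. Set

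$$P_1(\cdot\mid z)=P^0+\varphi_I(x(z))(P^\tau-P^0),\qquad P_2(o_1\mid z)=\sum_{i=1}^n\varphi'_{i,\tau_i}(x(z)).$$

**Values.** We have $V_3^*=\alpha\mathbf 1_{o_1}$. Away from the probes, $V_2^*=3\alpha/4$. At a probe,

$$V_2^*(e,\sigma,\sigma')=\alpha\,\mathbf 1\{\sigma=\tau_i\text{ or }\sigma'=\tau_j\}=\frac\alpha4\big(3+\sigma\tau_i+\sigma'\tau_j-\sigma\sigma'\tau_e\big).$$

Every probe drawn from $P^\tau$ has $\sigma'\tau_j=-\sigma\tau_i$, and so has value $\alpha$. Therefore

$$\Delta=\frac{\theta}{1+\theta}\cdot\frac\alpha4\ge\frac\delta8,\qquad V_1^*=\frac{3\alpha}4+\Delta\mathbf 1_{s_0}.$$

**The state kernel.** Put $\lambda:=n\delta^{1/\kappa}$, which is at most $1$ by (7). The features are $1$, $\mathbf 1_{s_0}$, $\alpha^{1/\kappa}\mathbf 1_{o_1}$, and the families $g_i$, $g_e$ and $\lambda d_e$. Their nonzero values are:

- at the probe $(e,\sigma,\sigma')$ over $e=\{i<j\}$: $g_i=\sigma$, $g_j=\sigma'$ and $g_e=-\sigma\sigma'$;
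- at the plain state $(e,y)$: $g_e=-\theta y$ and $d_e=y$.

This kernel does not depend on $(I,\tau)$, and $\ell(s,s)\le4$.

**Assumption 2.2 holds.** Direct evaluation gives

$$V_2^*=\frac{3\alpha}4+\underbrace{\frac\alpha4\Big(\sum_i\tau_ig_i+\sum_e\tau_eg_e\Big)}_{V'}+\underbrace{\frac\delta4\sum_e\tau_ed_e}_{V''}.$$

In particular, $V'$ and $V''$ cancel on plain states. By (7),

$$\|V'\|_\infty\le\alpha,\quad\|V'\|_{\mathcal H_\ell}\le\alpha n\le\alpha^{-1/p},\qquad\|V''\|_\infty\le\delta,\quad\|V''\|_{\mathcal H_\ell}\le\delta n/\lambda=\delta^{-1/p}.$$

So $V_2^*$ is a sum of three pieces. Likewise $V_3^*$ is one piece and $V_1^*$ is a sum of two.

**Assumption 2.1 holds.** Each $g_i$ has mean zero under both $P^0$ and $P^\tau$. The same is true of each $g_e$: under $P^\tau$, its mean given the edge $e$ is $(-\theta\tau_e+\theta\tau_e)/(1+\theta)=0$.

Only the features $\lambda d_e$ have different means under the two laws, and each differs by at most $\lambda/\binom n2$. The two embeddings are therefore within $\lambda\binom n2^{-1/2}\le2\delta^{1/\kappa}$. By (F3),

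$$\|\mu_1\|\le C+C\delta^{1/\kappa}N^{\nu/m}\le C.$$

Since $1/2+\nu/m=1/(\kappa E)$, (F3) and (7) also give

$$\|\mu_2\|\le C+C\alpha^{1/\kappa}n^{1/2+\nu/m}\le C.$$

All later embeddings are constant.

**The good action is hidden.** Take $t=\lfloor n/40\rfloor$ draws from $P^\tau$. A probe appears with probability at most $t\theta\le1/40$. Counting a repeated edge as a cycle, the drawn edges contain a cycle with probability at most

$$\sum_{l\ge2}n^lt^l\binom n2^{-l}\le\sum_{l\ge2}(4t/n)^l\le\frac1{90}.$$

On a forest, the parities $\tau_e$ are independent uniform signs, exactly as the signs are under $P^0$. So the total variation distance in Lemma C.1 is at most $1/40+1/90<1/4$. Plain states lead to $o_0$ in every instance, so the remaining hypothesis of that lemma holds too.

Finally, $Nt\asymp\delta^{-m/(\kappa\nu)-E'/(1+E')}$. Lemma C.1 gives the second entry of $\xi(E')$, which completes the proof. ∎
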